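\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\four}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\HOL}{\mathcal{HOL}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\und}{\mathit{undef}}
\newcommand{\nt}{{\sim}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Fa}{\mathrm{Fa}}
\newcommand{\fix}{\mathit{fix}}
\newcommand{\cofix}{\mathit{cofix}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\pp}{\mathsf{p}}
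\newcommand{\Rp}{\mathrel{R^{+}}}
\newcommand{\Rm}{\mathrel{R^{-}}}

\title{Four-Valued Separation and the Merging of Higher-Order Logic Programs under the Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the well-founded semantics of Charalambidis, Rondogiannis and Symeonidou (2018), a higher-order predicate splits into two halves, which record where it is true and where it is false. Any two halves that do not contradict each other form a predicate. We ask whether this remains so for the predicates that programs can define. Equivalently, do two compatible definable predicates have a definable join in the information ordering? We prove that, at every type and over every Herbrand universe, two non-contradictory definable halves form a definable predicate if and only if a term of higher-order fixpoint logic separates them in a four-valued sense. Over the natural numbers, we deduce that the definable predicates of a type are closed under compatible joins exactly when the type does not mention individuals. Over the same universe we obtain two programs without predicate quantifiers that compute the same second-order relation on two-valued arguments, although no program, of any order, is at least as informative as both. All results concern the original semantics, in which predicate quantifiers range over all Fitting-monotonic functions.
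\end{abstract}

\section{Introduction}

Under a three-valued semantics, two programs for the same relation can differ in quality: on a partially known input, one may answer while the other returns $\und$. One would then like a third program that answers whenever either of them does. We study whether such a program exists in extensional higher-order logic programming.

The extensional approach originates with \citet{Wadge} and was developed for positive programs by \citet{CHRW}. \citet{CRS} gave a well-founded semantics to a higher-order language with negation, called $\HOL$. They interpret predicates as Fitting-monotonic functions and establish a bijection $\tau$ between such functions $f$ and pairs $(f_1,f_2)$. The first component says where $f$ is true, the second says where it is false, and the only link between them is the consistency condition $f_1\leq f_2$. This bijection makes approximation fixpoint theory \citep{DMT00,DMT04} applicable. Later work has proposed other treatments of application and quantification \citep{BCCKPR,PKDB}, and has determined the expressive power of higher-order Datalog on finite two-valued databases \citep{CNR,CKNR}.

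The bijection suggests a question that, to our knowledge, has not been raised. Suppose that $f$ and $g$ are defined by programs and that $f_1\leq g_2$. Then $\tau^{-1}(f_1,g_2)$ belongs to the semantic domain. \emph{Is it defined by a program?} This is equivalent to asking whether definable predicates that never contradict each other can be \emph{merged}, that is, whether their join in the information ordering is definable. The semantic domains present no obstacle to merging. We show that programs obey a further constraint, which becomes visible only when they are evaluated on inconsistent arguments, and that this constraint is the only obstacle. Our contributions, all for the semantics of \citet{CRS}, are the following:
\begin{itemize}
\item We give an exact criterion, valid at every type and over every Herbrand universe. Some definable predicate is true on a set $T$ and false on a set $F$ if and only if $T$ and $F$ have a four-valued separator definable in higher-order fixpoint logic (Theorem~\ref{thm:sep}). This determines which pairs of definable halves form a definable predicate (Theorem~\ref{thm:glue}).

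\item Over the natural numbers, merging can fail even for two programs that have no predicate quantifiers and compute the same second-order relation on two-valued arguments. It fails whatever the order of the merging program, and even if that program receives an arbitrary set of numbers as advice (Theorem~\ref{thm:two}).

\item Over the natural numbers, merging is always possible at a type if and only if the type of individuals does not occur in it (Theorem~\ref{thm:types}). At second-order types, two $\Pi^1_1$ halves suffice for a counterexample, whereas there is none in which one half is $\Sigma^1_1$ (Proposition~\ref{prop:sharp}).
\end{itemize}

Section~\ref{sec:overview} explains the ideas informally, and Section~\ref{sec:hol} recalls the language and states the problem. Section~\ref{sec:four} introduces separators. Section~\ref{sec:criterion} establishes the criterion and Section~\ref{sec:fail} derives the negative results. Section~\ref{sec:related} discusses related work and open questions. The longer proofs are in the appendices.

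\section{An Intuitive Overview of the Results}\label{sec:overview}

We begin with a case in which merging succeeds. It is a familiar example from the theory of hazards in circuits \citep[see][]{IKLLMS}.

\begin{example}
The following clauses define ``if $Z$ then $X$ else $Y$'' in two ways:
\begin{align*}
\mathtt{p}&\leftarrow\lambda Z.\lambda X.\lambda Y.\,(Z\wedge X)\vee(\nt Z\wedge Y)\\
\mathtt{q}&\leftarrow\lambda Z.\lambda X.\lambda Y.\,(\nt Z\vee X)\wedge(Z\vee Y)
\end{align*}
Let $Z$ be undefined. If $X$ and $Y$ are both false, only $\mathtt{p}$ answers. If both are true, only $\mathtt{q}$ answers. Adding the disjunct $X\wedge Y$ to the body of $\mathtt{p}$ gives a predicate that answers in both cases.
\end{example}

The solution required a new disjunct. One cannot merge predicates by applying a fixed connective to their results, because no Fitting-monotonic function maps $(\true,\und)$ to $\true$ and $(\und,\false)$ to $\false$. This does not yet exclude finding, for each pair, some program that merges it.

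To see what does exclude it, suppose that a set $X$ can certify that $Z$ has a property $\mathcal A$, and that a set $Y$ can certify that $Z$ has an incompatible property $\mathcal B$. We want to accept on seeing a correct $X$, even if $Y$ is unknown, and to reject on seeing a correct $Y$, even if $X$ is unknown. This specification is Fitting-monotonic, and each half of it only requires checking a certificate.

However, the text of a program can also be evaluated on arguments that are both true and false. Let $X$ be everywhere overdefined and $Y$ everywhere undefined. This $X$ contains the information of every certificate, so the program accepts when $Z\in\mathcal A$. A symmetry of four-valued evaluation shows that it does not accept when $Z\in\mathcal B$. The program would thus separate $\mathcal A$ from $\mathcal B$ without any certificate. Four-valued evaluation can be expressed in higher-order fixpoint logic, and for suitable $\mathcal A$ and $\mathcal B$ this logic cannot separate them.

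For the converse we must turn a four-valued separator into a program. At high types, the separator may apply one of its arguments to an inconsistent object, which does not exist in the three-valued domains. We show that this application can be simulated by the predicate quantifiers of $\HOL$.

\section{The Language $\HOL$ and its Definable Predicates}\label{sec:hol}

We recall what we need from \citet{CRS}. Fix finitely many individual constants (at least one) and function symbols, and let $U$ be the set of ground terms. All programs use this signature and have $U$ as their Herbrand universe; a dummy clause can ensure this.

The \emph{predicate types} $\pi$ and the \emph{argument types} $\rho$ are given by
\[
\pi ::= o\mid\rho\to\pi,\qquad \rho ::= \iota\mid\pi .
\]
Each predicate type has the form $\rho_1\to\cdots\to\rho_n\to o$ with $n\geq0$. It is \emph{first-order} if every $\rho_i$ is $\iota$, and \emph{at most second-order} if every $\rho_i$ is $\iota$ or first-order.

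Expressions are built from individual terms, predicate variables, predicate constants, $\mathsf{true}$ and $\mathsf{false}$. The constructs are application, $\lambda$-abstraction, equality $\approx$ of individuals, $\wedge$, $\vee$, negation $\nt$, and the quantifiers $\exists_\rho$. We call $\exists_\pi$ a \emph{predicate quantifier}. We write $\forall$ for $\nt\exists\nt$, and we apply connectives pointwise at higher types. A \emph{program} is a finite set of clauses $\pp\leftarrow\EE$, where $\EE$ is closed and has the type of $\pp$.

The domain $\sem{\iota}$ is $U$, ordered by equality. The domain $\sem{o}$ is $\{\false,\und,\true\}$, with the information ordering given by $\und\prec\false$ and $\und\prec\true$. The domain $\sem{\rho\to\pi}$ consists of the $\preceq$-monotonic functions, ordered pointwise. Conjunction and disjunction are minimum and maximum for $\false<\und<\true$, and negation exchanges $\true$ with $\false$. The quantifier $\exists_\rho$ takes the maximum over \emph{all} of $\sem{\rho}$.

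A \emph{tuple for} $\pi=\rho_1\to\cdots\to\rho_n\to o$ is an element of $\sem{\rho_1}\times\cdots\times\sem{\rho_n}$. Orderings, maps and relations are extended to tuples componentwise. The two \emph{halves} of $f\in\sem{\pi}$ are
\[
\Tr(f)=\{\bar x\mid f\bar x=\true\},\qquad \Fa(f)=\{\bar x\mid f\bar x=\false\}.
\]
They are disjoint up-sets (upward closed sets), and every pair of disjoint up-sets arises from a unique $f$. This is the bijection $\tau(f)=(f_1,f_2)$ in set notation: $f_1$ is true exactly at the $\tau$-images of $\Tr(f)$, and $f_2$ is false exactly at those of $\Fa(f)$.

An \emph{atom} of a program $\PP$ is a pair $(\pp,\bar x)$ of a predicate constant and a tuple for its type. Atoms with the same constant are ordered by their tuples. An interpretation is then a pair $(T,F)$ of disjoint up-sets of atoms. The immediate consequence operator gives each constant the disjunction of the values of its clause bodies. We write it as $(T,F)\mapsto(\Psi^+(T,F),\Psi^-(T,F))$; both components are monotone in both arguments. The construction of the well-founded model starts from $(T_0,F_0)=(\emptyset,\emptyset)$, takes unions at limit ordinals, and sets
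\begin{align*}
T_{\xi+1}&=\text{the least fixpoint of }\Psi^+(\cdot,F_\xi)\text{ on the up-sets disjoint from }F_\xi,\\
F_{\xi+1}&=\text{the greatest fixpoint of }\Psi^-(T_\xi,\cdot)\text{ on the up-sets disjoint from }T_\xi.
\end{align*}
By \citet[Theorem~1 and Appendix~C]{CRS}, these operators map the indicated complete lattices into themselves and every stage is an interpretation. The sequence becomes constant at a fixpoint $\mathcal M_\PP=(T_\PP,F_\PP)$ of the immediate consequence operator.

\begin{definition}
An element $f\in\sem{\pi}$ is \emph{definable} if $f=\mathcal M_\PP(\pp)$ for some program $\PP$ and some constant $\pp$. The program may use auxiliary predicates of any types.
\end{definition}

The next three lemmas, proved in Appendix~\ref{app:hol}, contain all that we use about $\mathcal M_\PP$.

\begin{lemma}\label{lem:ind}
Let $\mathcal T$ and $\mathcal F$ be sets of atoms. Assume that for every interpretation $(T,F)$ with $T\subseteq\mathcal T$:
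\begin{enumerate}
\item[(a)] if $F\subseteq\mathcal F$, then $\Psi^+(T,F)\subseteq\mathcal T$;
\item[(b)] if $F\subseteq\Psi^-(T,F)$, then $F\subseteq\mathcal F$.
\end{enumerate}
Then $T_\PP\subseteq\mathcal T$ and $F_\PP\subseteq\mathcal F$.
\end{lemma}

\begin{lemma}\label{lem:closure}
If the predicate constants of a closed expression of predicate type are interpreted by definable elements, then its value is definable. No predicate quantifiers are needed beyond those in the expression and in the given definitions.
\end{lemma}

\begin{lemma}\label{lem:fix}
For every $\pi$ there are $\fix,\cofix\in\sem{(\pi\to\pi)\to\pi}$, definable without predicate quantifiers, such that for every $\Phi\in\sem{\pi\to\pi}$ and every set $S$ of tuples for $\pi$:
\begin{enumerate}
\item $\fix\,\Phi$ and $\cofix\,\Phi$ are fixpoints of $\Phi$;
\item if $\Phi$ preserves the property of being false on $S$, then $\fix\,\Phi$ is false on $S$;
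\item if $\Phi$ preserves the property of being true on $S$, then $\cofix\,\Phi$ is true on $S$.
\end{enumerate}
\end{lemma}

In particular $\und$ is definable, being the only fixpoint of negation. We can now state the problem.

\begin{definition}
Let $f,g\in\sem{\pi}$. If $\Tr(f)\cap\Fa(g)=\emptyset$, their \emph{gluing} $f\bowtie g=\tau^{-1}(f_1,g_2)$ is the predicate with halves $\Tr(f)$ and $\Fa(g)$. Two elements are \emph{compatible} if they have a common $\preceq$-upper bound. If $f$ and $g$ are compatible, their \emph{merge} $f\sqcup g$ is their least upper bound, whose halves are $\Tr(f)\cup\Tr(g)$ and $\Fa(f)\cup\Fa(g)$.
\end{definition}

Whenever the left-hand sides exist, a comparison of halves gives
\begin{equation}\label{eq:inter}
f\sqcup g=(f\vee g)\bowtie(f\wedge g),\qquad f\bowtie g=(f\vee\und)\sqcup(g\wedge\und).
\end{equation}
By Lemma~\ref{lem:closure}, gluing and merging definable predicates are therefore the same problem.

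\section{Separation on Inconsistent Arguments}\label{sec:four}

Our criterion refers to higher-order fixpoint logic, HFL \citep{VV}, in its form without modalities. We give it the types of $\HOL$, with a two-valued monotone interpretation. Let $H_\iota=U$, ordered by equality, and let $H_o=\{0,1\}$ with $0\sqsubseteq1$. Let $H_{\rho\to\pi}$ be the set of monotone functions from $H_\rho$ to $H_\pi$, ordered pointwise. Each $H_\pi$ is a complete lattice.

HFL terms are built from variables, individual terms and the two truth constants. The constructs are application, abstraction, equality and inequality of individuals, $\wedge$, $\vee$, both quantifiers over individuals, and the least and greatest fixpoint binders $\mu$ and $\nu$ at all predicate types. There is no negation. The value of a closed term is called \emph{HFL-definable}. Over the natural numbers this is the logic $\mathrm{HFL}_\Nat$ as presented by \citet{KTK}.

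To represent four-valued predicates we double the predicate arguments:
\[
o^\sharp=o,\qquad(\iota\to\pi)^\sharp=\iota\to\pi^\sharp,\qquad(\pi_1\to\pi_2)^\sharp=\pi_1^\sharp\to\pi_1^\sharp\to\pi_2^\sharp .
\]
Let $Q_\iota=U$ and $Q_\pi=H_{\pi^\sharp}\times H_{\pi^\sharp}$, ordered componentwise by $\sqsubseteq$. For $\pi=\rho_1\to\cdots\to\rho_n\to o$, we identify the elements of $H_{\pi^\sharp}$ with the up-sets of $Q_{\rho_1}\times\cdots\times Q_{\rho_n}$. Thus $z=(z^+,z^-)\in Q_\pi$ consists of a true half and a false half, which may overlap. The least and greatest elements of $Q_\pi$ are written $\bot$ and $\top$.

\begin{definition}
The \emph{conflation} $z\mapsto z^*$ on $Q_\rho$ and the map $e:\sem{\rho}\to Q_\rho$ are defined by recursion on $\rho$. Both are the identity at $\iota$. At a predicate type,
\begin{align*}
(z^*)^+&=\{\bar w\mid\bar w^*\notin z^-\}, & e(f)^+&=\{\bar w\mid e(\bar x)\sqsubseteq\bar w\text{ for some }\bar x\in\Tr(f)\},\\
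(z^*)^-&=\{\bar w\mid\bar w^*\notin z^+\}, & e(f)^-&=\{\bar w\mid e(\bar x)\sqsubseteq\bar w\text{ for some }\bar x\in\Fa(f)\}.
\end{align*}
\end{definition}

By induction on types, conflation is an order-reversing involution. The map $e$ is clearly monotone. At type $\iota\to o$ we have
\[
e(x)=(\Tr(x),\Fa(x)),\qquad e(x)^*=(U\setminus\Fa(x),\,U\setminus\Tr(x)).
\]
So $e(x)^*$ is overdefined wherever $x$ is undefined. For every two-valued $x$ of first-order type, $e(x)^*=e(x)$.

\begin{lemma}\label{lem:compat}
Elements $x,y\in\sem{\rho}$ are compatible if and only if $e(x)\sqsubseteq e(y)^*$.
\end{lemma}

\begin{definition}
Let $T$ and $F$ be sets of tuples for $\pi$. An element $h\in H_{\pi^\sharp}$ \emph{separates $T$ from $F$} if
\[
e(\bar x)\in h\ \text{ for all }\bar x\in T,\qquad e(\bar y)^*\notin h\ \text{ for all }\bar y\in F.
\]
\end{definition}

A separator must thus reject a tuple of $F$ even after its missing information has been replaced by contradictory information. Disjoint up-sets always have a separator, so only its definability is at issue. Appendix~\ref{app:four} proves the preceding lemma and the following proposition.

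\begin{proposition}\label{prop:exist}
For every $k\in\sem{\pi}$, the set $e(k)^+$ separates $\Tr(k)$ from $\Fa(k)$. If $U$ is finite, or if $\iota$ does not occur in $\pi$, this separator is HFL-definable.
\end{proposition}

\section{The Criterion for Gluing and Merging}\label{sec:criterion}

We first pass from programs to separators and then back. The three lemmas of this section are proved in Appendix~\ref{app:criterion}.

\begin{lemma}\label{lem:upper}
If $k\in\sem{\pi}$ is definable, some HFL-definable $h\in H_{\pi^\sharp}$ separates $\Tr(k)$ from $\Fa(k)$.
\end{lemma}

For the other direction we use two logical relations $R^+$ and $R^-$ between $\sem{\rho}$ and $H_\rho$. Both are equality at $\iota$. At type $o$,
\[
v\Rp a\iff(a=1\text{ implies }v=\true),\qquad v\Rm a\iff(a=0\text{ implies }v=\false).
\]
For each of the two relations, functions are related if they map related arguments to related results.

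\begin{lemma}\label{lem:simulate}
For every HFL-definable $a\in H_\pi$ there is $v\in\sem{\pi}$, definable without predicate quantifiers, such that $v\Rp a$ and $v\Rm a$.
\end{lemma}

It remains to convert three-valued arguments into arguments for such a $v$.

\begin{definition}\label{def:D}
We define $D_\pi\in\sem{\pi\to\pi^\sharp}$ by recursion on $\pi$. For a tuple $\bar y$, let $\bar y^\sharp$ result from replacing each entry $y$ of a predicate type $\sigma$ by the two entries $D_\sigma y$ and $D_\sigma(\nt y)$. For a predicate type $\rho$, with $A,B$ of type $\rho$ and $P,N$ of type $\rho^\sharp$, put
\[
\mix(A,B,P,N)=\lambda\bar y.\,(A\,\bar y\wedge P\,\bar y^\sharp)\vee(B\,\bar y\wedge\nt(N\,\bar y^\sharp)).
\]
For $\pi=\rho_1\to\cdots\to\rho_n\to o$, put
\[
D_\pi=\lambda X.\,\lambda\bar V.\,\exists\bar A\,\forall\bar B\,(X\,Z_1\cdots Z_n).
\]
If $\rho_i=\iota$, then $Z_i$ is the corresponding individual variable of $\bar V$. Otherwise $\bar V$ has two variables $P_i,N_i$ of type $\rho_i^\sharp$ at that place, the lists $\bar A$ and $\bar B$ contain variables $A_i$ and $B_i$ of type $\rho_i$, and $Z_i=\mix(A_i,B_i,P_i,N_i)$.
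\end{definition}

The definition of $D_\pi$ uses $D_\sigma$ only for smaller types $\sigma$, so every $D_\pi$ is definable by Lemma~\ref{lem:closure}. For first-order $\pi$ it is the identity and involves no quantifiers. The point of the construction is that one object represents $e(\bar x)$ for the purpose of deriving truth, and $e(\bar x)^*$ for the purpose of deriving falsity:

\begin{lemma}\label{lem:convert}
For every tuple $\bar x$ we have $\bar x^\sharp\Rp e(\bar x)$ and $\bar x^\sharp\Rm e(\bar x)^*$, where each pair on the right is read as two consecutive entries.
\end{lemma}

\begin{theorem}\label{thm:sep}
Let $\pi$ be a predicate type and let $T,F$ be sets of tuples for $\pi$. The following are equivalent:
\begin{enumerate}
\item Some definable $s\in\sem{\pi}$ is true on $T$ and false on $F$.
\item Some HFL-definable $h\in H_{\pi^\sharp}$ separates $T$ from $F$.
\end{enumerate}
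If these hold and $\pi$ is at most second-order, $s$ can be chosen definable without predicate quantifiers.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} shows that (1) implies (2). Given $h$ as in (2), take $v\in\sem{\pi^\sharp}$ from Lemma~\ref{lem:simulate} and let $s=\lambda\bar x.\,v\,\bar x^\sharp$, which is definable by Lemma~\ref{lem:closure}. If $\bar x\in T$, then $e(\bar x)\in h$ and $\bar x^\sharp\Rp e(\bar x)$, so $s\bar x=\true$. If $\bar x\in F$, then $e(\bar x)^*\notin h$ and $\bar x^\sharp\Rm e(\bar x)^*$, so $s\bar x=\false$. When $\pi$ is at most second-order, $D_\sigma$ is used only for first-order $\sigma$.
\end{proof}

\begin{theorem}\label{thm:glue}
Let $f,g\in\sem{\pi}$ be definable.
\begin{enumerate}
\item If $\Tr(f)\cap\Fa(g)=\emptyset$, then $f\bowtie g$ is definable if and only if some HFL-definable element separates $\Tr(f)$ from $\Fa(g)$.
\item If $f$ and $g$ are compatible, then $f\sqcup g$ is definable if and only if some HFL-definable element separates $\Tr(f)\cup\Tr(g)$ from $\Fa(f)\cup\Fa(g)$.
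\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:inter} it suffices to prove the first statement. Necessity is Lemma~\ref{lem:upper}. For sufficiency, Theorem~\ref{thm:sep} gives a definable $s$ that is true on $\Tr(f)$ and false on $\Fa(g)$. Consider the definable predicate
\[
k=\lambda\bar x.\,\bigl(s\,\bar x\wedge(f\,\bar x\vee\und)\bigr)\vee\bigl(g\,\bar x\wedge\und\bigr).
\]
Then $\Tr(k)=\Tr(s)\cap\Tr(f)=\Tr(f)$ and $\Fa(k)=\Fa(s)\cap\Fa(g)=\Fa(g)$.
\end{proof}

The criterion also shows that, at low types, the undefined answers of a program can always be resolved by another program.

\begin{corollary}\label{cor:complete}
Let $\pi$ be at most second-order and let $f\in\sem{\pi}$ be definable. There is $s\succeq f$, definable without predicate quantifiers, that is true or false at every tuple whose predicate entries are two-valued.
\end{corollary}

\begin{proof}
Take $h$ for $f$ from Lemma~\ref{lem:upper}. Apply Theorem~\ref{thm:sep} to $T=\{\bar x\mid e(\bar x)\in h\}$ and $F=\{\bar x\mid e(\bar x)^*\notin h\}$. Every tuple with $e(\bar x)=e(\bar x)^*$ lies in $T\cup F$.
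\end{proof}

\section{Predicates that Cannot be Merged}\label{sec:fail}

Over a finite universe, compatible definable predicates can always be merged, by Proposition~\ref{prop:exist} and Theorem~\ref{thm:glue}. In this section the signature consists of zero and successor, so that $U=\Nat$. We identify subsets of $\Nat$ with the two-valued elements of $\sem{\iota\to o}$. The classes $\Sigma^1_n$, $\Pi^1_n$ and $\Delta^1_n$ are those of the analytical hierarchy, without parameters unless stated otherwise. We need three auxiliary facts, for which we claim no novelty; proofs are included in Appendix~\ref{app:fail}.

\begin{lemma}\label{lem:delta}
Every HFL-definable relation on numbers and subsets of $\Nat$ is $\Delta^1_2$.
\end{lemma}

\begin{lemma}\label{lem:pi}
For every $\Pi^1_1$ relation $\alpha$ on numbers and subsets of $\Nat$ there is a predicate $\widehat\alpha$, definable without predicate quantifiers, that returns the truth value of $\alpha$ when its predicate arguments are two-valued, and $\und$ otherwise.
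\end{lemma}

\begin{lemma}\label{lem:insep}
There are disjoint $\Sigma^1_2$ sets $\mathcal A,\mathcal B\subseteq\Nat$ such that no $\Delta^1_2$ set contains $\mathcal A$ and is disjoint from $\mathcal B$. There are also disjoint $\Sigma^1_2$ sets $\mathcal A,\mathcal B\subseteq2^\Nat$ such that no set that is $\Delta^1_2$ in a parameter $C\subseteq\Nat$ contains $\mathcal A$ and is disjoint from $\mathcal B$.
\end{lemma}

\begin{theorem}\label{thm:two}
Let $U=\Nat$ and $\pi=(\iota\to o)\to(\iota\to o)\to(\iota\to o)\to o$. There are compatible $f,g\in\sem{\pi}$, definable without predicate quantifiers, such that:
\begin{enumerate}
\item at every triple of two-valued arguments, $f$ and $g$ are both true or both false;
\item no definable predicate is a common $\preceq$-upper bound of $f$ and $g$;
\item more generally, no common upper bound has the form $k\,C$, where $k\in\sem{(\iota\to o)\to\pi}$ is definable and $C\subseteq\Nat$ is arbitrary.
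\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mathcal A,\mathcal B\subseteq2^\Nat$ from Lemma~\ref{lem:insep}. Write $\mathcal A=\{Z\mid\exists X\,\alpha(Z,X)\}$ and $\mathcal B=\{Z\mid\exists Y\,\beta(Z,Y)\}$, where $\alpha,\beta$ are $\Pi^1_1$ and $X,Y$ range over subsets of $\Nat$. Define
\[
f\,Z\,X\,Y=\widehat\alpha\,Z\,X,\qquad g\,Z\,X\,Y=\widehat\alpha\,Z\,X\wedge\nt(\widehat\beta\,Z\,Y).
\]
Since $\mathcal A$ and $\mathcal B$ are disjoint, $\alpha(Z,X)$ excludes $\beta(Z,Y)$. This proves (1). Every triple lies below a two-valued one, so $f$ and $g$ never contradict each other and are compatible.

Statement (2) is the case of (3) in which $k$ ignores its first argument. Suppose then that $k\,C$ is an upper bound as in (3), and let $h$ be the separator given by Lemma~\ref{lem:upper} for $k$. Put
\[
\mathcal S=\{Z\subseteq\Nat\mid(e(C),e(Z),\top,\bot)\in h\}.
\]
By Lemma~\ref{lem:delta}, $\mathcal S$ is $\Delta^1_2$ in $C$. Let $u=\lambda n.\,\und$, so that $e(u)=\bot$ and $e(u)^*=\top$.

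If $\alpha(Z,X)$ holds, then $f$, and hence $k\,C$, is true at $(Z,X,u)$. Therefore $(e(C),e(Z),e(X),\bot)\in h$. As $h$ is an up-set, $Z\in\mathcal S$.

If $\beta(Z,Y)$ holds, then $g$, and hence $k\,C$, is false at $(Z,u,Y)$. Therefore $(e(C),e(Z),\top,e(Y))\notin h$. As $h$ is an up-set, $Z\notin\mathcal S$.

Thus $\mathcal S$ contains $\mathcal A$ and is disjoint from $\mathcal B$, a contradiction.
\end{proof}

With predicate quantifiers the certificates can be hidden inside the programs. This yields a complete classification of the types. The last two results are proved in Appendix~\ref{app:fail}.

\begin{theorem}\label{thm:types}
Let $U=\Nat$. For a predicate type $\pi$, the following are equivalent:
\begin{enumerate}
\item $f\bowtie g$ is definable for all definable $f,g\in\sem{\pi}$ with $\Tr(f)\cap\Fa(g)=\emptyset$.
\item $f\sqcup g$ is definable for all compatible definable $f,g\in\sem{\pi}$.
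\item The type $\iota$ does not occur in $\pi$.
\end{enumerate}
\end{theorem}

At a type that is at most second-order, a tuple consists of numbers and three-valued relations on numbers. Halves can then be classified in the analytical hierarchy, and we can say where failure begins.

\begin{proposition}\label{prop:sharp}
Let $U=\Nat$, let $\pi$ be at most second-order, and let $f,g\in\sem{\pi}$ be definable with $\Tr(f)\cap\Fa(g)=\emptyset$. If $\Tr(f)$ or $\Fa(g)$ is $\Sigma^1_1$, then $f\bowtie g$ is definable. At the type of Theorem~\ref{thm:two}, definability can fail when both sets are $\Pi^1_1$.
\end{proposition}

\section{Related and Future Work}\label{sec:related}

The closest earlier results that we know concern logics without recursion. \citet{Blamey} uses interpolation to show that compatible formulas of partial logic have a joint formula. \citet{Burgess} uses it in a similar way to combine truth and falsity conditions of Henkin sentences. The last step in the proof of Theorem~\ref{thm:glue}, which combines two halves through a separator, follows this idea. In those logics an interpolant always exists. For $\HOL$, Theorem~\ref{thm:sep} identifies what must serve as an interpolant at each type, and Theorem~\ref{thm:two} shows that there may be none.

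\citet{DMT04} show that the consistent approximators of an operator have a most precise member, and that using it can increase computational complexity. For finite circuits, \citet{IKLLMS} prove that maximal precision can require exponential size, by extracting monotone circuits from hazard-free ones. Lemma~\ref{lem:upper} is an extraction of a similar kind. In Theorem~\ref{thm:two}, however, we only ask for the precision already attained by two given programs, and no program of any size or order achieves it.

Several of our tools are borrowed. The four truth values are those of \citet{Belnap}, and conflation is taken from \citet{Fitting}. \citet{PKDB} construct higher-order approximation spaces from square bilattices. Doubling of arguments is used by \citet{Lozes} to eliminate negation from HFL. The consistency argument for Lemma~\ref{lem:upper} is the alternating fixpoint argument of \citet{VG} and \citet{DMT00}. In a monotone logic, quantifiers over predicates amount to evaluation at the top and bottom elements \citep{KTK}. Lemma~\ref{lem:convert} works in the opposite direction: it recovers evaluation at inconsistent points from quantifiers over consistent ones. The finite case of Proposition~\ref{prop:exist} is a definability argument in the style of \citet{Plotkin}. The position of HFL in the analytical hierarchy, on which Lemma~\ref{lem:delta} bears, was studied by \citet{Tsukada}.

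\citet{BCCKPR} and \citet{PKDB} point out that quantification over partial objects can leave a predicate undefined where one expects it to be false, and their semantics quantify over two-valued or exact objects instead. Our proof of Lemma~\ref{lem:upper} uses the original quantifier, because it instantiates a quantified variable by the everywhere undefined predicate. We therefore make no claim about merging under these later semantics.

Two questions remain open. Above second-order types, our passage from separators to programs uses predicate quantifiers, and we do not know a criterion for the language without them. It would also be useful to know how the order and the size of a merging program, when one exists, depend on those of the two given programs.

\appendix

\section{Proofs of Section~\ref{sec:hol}}\label{app:hol}

\begin{proof}[Proof of Lemma~\ref{lem:ind}]
We show $T_\xi\subseteq\mathcal T$ and $F_\xi\subseteq\mathcal F$ by induction on $\xi$. Only successor stages need an argument. The set $T_{\xi+1}$ is the union of the transfinite iterates of $\Psi^+(\cdot,F_\xi)$ from $\emptyset$. Each iterate forms an interpretation with $F_\xi$, so by (a) and an inner induction all iterates are contained in $\mathcal T$. The pair $(T_\xi,F_{\xi+1})$ is an interpretation with $F_{\xi+1}=\Psi^-(T_\xi,F_{\xi+1})$, so (b) gives $F_{\xi+1}\subseteq\mathcal F$.
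\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $\PP\subseteq\PP'$ be programs such that no head of a clause in $\PP'\setminus\PP$ occurs in $\PP$. Restriction to the atoms of $\PP$ commutes with the immediate consequence operators, and with unions and intersections. The lattices used at a successor stage are products over the predicate constants, so restriction also preserves their least and greatest elements. It therefore commutes with the transfinite iterations that compute the two fixpoints. By induction on stages, $\mathcal M_{\PP'}$ restricts to $\mathcal M_\PP$.

Now take programs defining the constants of the expression $\EE$, renamed so that they share no predicate constant. Form their union and add $\mathsf q\leftarrow\EE$ for a new constant $\mathsf q$. The old constants keep their meanings. Since the well-founded model is a fixpoint of the immediate consequence operator, it gives $\mathsf q$ the value of $\EE$.
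\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
Let $\PP$ consist of the clause $\pp\leftarrow\lambda G.\,G\,(\pp\,G)$, and let $\fix=\mathcal M_\PP(\pp)$. The fixpoint property of $\mathcal M_\PP$ gives $\fix\,\Phi=\Phi(\fix\,\Phi)$.

For (2) we may assume that $S$ is an up-set, since a predicate that is false on $S$ is false on its upward closure. Consider the up-set of atoms
\[
K=\{(\pp,\Phi',\bar x)\mid\Phi\preceq\Phi',\ \bar x\in S\}.
\]
Let $(T,F)$ be an interpretation with $K\subseteq F$, and let $j$ be the value that it gives to $\pp$. For $\Phi'\succeq\Phi$, the predicate $j\,\Phi'$ is false on $S$. Hence so is $\Phi(j\,\Phi')$, and therefore so is $\Phi'(j\,\Phi')$. We have shown that
\begin{equation}\label{eq:K}
K\subseteq F\quad\text{implies}\quad K\subseteq\Psi^-(T,F).
\end{equation}

Apply Lemma~\ref{lem:ind} with $\mathcal T$ the complement of $K$ and $\mathcal F$ the set of all atoms. Condition (b) is trivial. For (a), if $T\cap K=\emptyset$, then $(T,F\cup K)$ is an interpretation. The set $\Psi^+(T,F)$ is contained in $\Psi^+(T,F\cup K)$, which is disjoint from $K$ by \eqref{eq:K}. We conclude that $T_\PP\cap K=\emptyset$.

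Thus $(T_\PP,K)$ is an interpretation, and $K\subseteq\Psi^-(T_\PP,K)$ by \eqref{eq:K}. As $F_\PP$ is the greatest fixpoint of $\Psi^-(T_\PP,\cdot)$, we get $K\subseteq F_\PP$. This proves (2).

Finally, put $\cofix\,\Phi=\nt\fix(\lambda X.\,\nt\Phi(\nt X))$. Its properties follow from those of $\fix$, because negation is an involution exchanging truth and falsity.
\end{proof}

\section{Proofs of Section~\ref{sec:four}}\label{app:four}

\begin{proof}[Proof of Lemma~\ref{lem:compat}]
We use induction on $\rho$; the case $\iota$ is immediate. Let $f,g$ have a predicate type. The inclusion $e(f)^+\subseteq(e(g)^*)^+$ fails exactly when some $\bar w\in e(f)^+$ has $\bar w^*\in e(g)^-$. This says that
\[
e(\bar x)\sqsubseteq\bar w\sqsubseteq e(\bar y)^*\quad\text{for some }\bar w,\ \bar x\in\Tr(f)\text{ and }\bar y\in\Fa(g).
\]
By the induction hypothesis, this holds exactly when some $\bar x\in\Tr(f)$ and $\bar y\in\Fa(g)$ have a common upper bound, that is, when $\Tr(f)\cap\Fa(g)\neq\emptyset$. Symmetrically, $e(f)^-\subseteq(e(g)^*)^-$ fails exactly when $\Fa(f)\cap\Tr(g)\neq\emptyset$. Both intersections are empty if and only if $f$ and $g$ are compatible.
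\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
If $\bar x\in\Tr(k)$, then $e(\bar x)\in e(k)^+$ by definition. If $e(\bar y)^*\in e(k)^+$, then Lemma~\ref{lem:compat} makes $\bar y$ compatible with a tuple in $\Tr(k)$, so $\bar y\notin\Fa(k)$.

For the second claim, let $\rho$ be a type such that $U$ is finite or $\iota$ does not occur in $\rho$. We show by induction that every $a\in H_\rho$ is denoted by a closed term, and that the test $[a\sqsubseteq X]$ is expressed by a term in the variable $X$. For individuals, use ground terms and equality. At a predicate type, regard $a$ as a finite up-set of tuples. Then
\[
a=\lambda\bar X.\bigvee_{\bar b\in a}\bigwedge_i[b_i\sqsubseteq X_i],\qquad[a\sqsubseteq X]=\bigwedge_{\bar b\in a}X\,\bar b .
\]
The claim is the case $\rho=\pi^\sharp$.
\end{proof}

\section{Proofs of Section~\ref{sec:criterion}}\label{app:criterion}

We first set up four-valued evaluation. By currying, $Q_{\rho\to\pi}$ is the lattice of monotone maps from $Q_\rho$ to $Q_\pi$. Also $Q_o=\{0,1\}^2$, with $(a,b)^*=(\neg b,\neg a)$. We have
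\begin{gather}
z^*\,w^*=(z\,w)^*,\label{eq:app}\\
e(f)\sqsubseteq z\iff e(f\,x)\sqsubseteq z\,w\ \text{ for all }x,w\text{ with }e(x)\sqsubseteq w.\label{eq:log}
\end{gather}
The first equation is the definition of conflation with the first argument split off. For the second, both sides say that whenever $e(\bar x)\sqsubseteq\bar w$, the value $f\bar x=\true$ implies $\bar w\in z^+$ and the value $f\bar x=\false$ implies $\bar w\in z^-$.

Let $\theta$ assign an element of $Q_\rho$ to each variable and predicate constant of type $\rho$. We define the value $\four{\EE}_\theta\in Q_\rho$ of an expression $\EE$ of type $\rho$. Variables, constants, individual terms, application and abstraction are treated as usual. Truth is $(1,0)$, falsity is $(0,1)$, and an equation receives the appropriate one of these two values. The connectives act pointwise by
\[
\nt(a,b)=(b,a),\quad(a,b)\wedge(c,d)=(a\wedge c,\,b\vee d),\quad(a,b)\vee(c,d)=(a\vee c,\,b\wedge d).
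\]
The quantifiers are evaluated by
\begin{align*}
\four{\exists_\iota X\,\EE}_\theta&=\Bigl(\bigvee_{d\in U}\four{\EE}^+_{\theta[X/d]},\ \bigwedge_{d\in U}\four{\EE}^-_{\theta[X/d]}\Bigr),\\
\four{\exists_\pi X\,\EE}_\theta&=\bigl(\four{\EE}^+_{\theta[X/\top]},\ \four{\EE}^-_{\theta[X/\bot]}\bigr).
\end{align*}
We write $\sem{\EE}_\eta$ for the ordinary three-valued value under an assignment $\eta$ to the variables and predicate constants.

\begin{lemma}\label{lem:eval}
For every expression $\EE$:
\begin{enumerate}
\item the components of $\four{\EE}_\theta$ are given by HFL terms in the components of $\theta$, and in particular are monotone in $\theta$;
\item $\four{\EE}_{\theta^*}=(\four{\EE}_\theta)^*$;
\item if $e(\eta)\sqsubseteq\theta$, then $e(\sem{\EE}_\eta)\sqsubseteq\four{\EE}_\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use structural induction. For (1), represent each variable or constant of type $\pi$ by two HFL variables of type $\pi^\sharp$. Each clause above is then an HFL construct, and the components of $\top$ and $\bot$ are constant functions. Monotonicity also shows that the value of an abstraction lies in the required domain.

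For (2), application and abstraction follow from \eqref{eq:app}. The values $(1,0)$ and $(0,1)$ are fixed by conflation. The connectives and $\exists_\iota$ commute with it by De Morgan's laws. For a predicate quantifier, $\bot^*=\top$ and the induction hypothesis give
\[
\four{\exists_\pi X\,\EE}^+_{\theta^*}=\four{\EE}^+_{(\theta[X/\bot])^*}=\neg\four{\EE}^-_{\theta[X/\bot]}=\neg\four{\exists_\pi X\,\EE}^-_\theta .
\]
The other component is symmetric.

For (3), application and abstraction follow from \eqref{eq:log}. At type $o$, the claim says that the value $\true$ forces the first component to be $1$, and the value $\false$ forces the second to be $1$. This is immediate for the truth constants, equality, the connectives and $\exists_\iota$. If $\exists_\pi X\,\EE$ is true, then $\EE$ is true for some value $d$ of $X$, and the induction hypothesis applies because $e(d)\sqsubseteq\top$. If it is false, then $\EE$ is false in particular for the everywhere undefined $d$, and the induction hypothesis applies because $e(d)=\bot$.
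\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $k=\mathcal M_\PP(\pp)$. Let $L$ be the product of the lattices $H_{\sigma^\sharp}$, with one factor for each predicate constant of $\PP$, where $\sigma$ is its type. A four-valued assignment to these constants is a pair $(a,b)\in L\times L$. Let $\Gamma(a,b)=(\Gamma^+(a,b),\Gamma^-(a,b))$ give each constant the four-valued value of the disjunction of its clause bodies. Define
\[
G(a)=\nu b.\,\Gamma^-(a,b),\qquad a_0=\mu a.\,\Gamma^+(a,G(a)),\qquad b_0=G(a_0).
\]
Fixpoints on a finite product can be written as nested fixpoints on its factors (Beki\'c's rule). By Lemma~\ref{lem:eval}(1), the element $h=a_0(\pp)$ is therefore HFL-definable.

\emph{Step 1: $e(\mathcal M_\PP)\sqsubseteq(a_0,b_0)$.} For a set $T$ of atoms, let $e(T)\in L$ give each constant $\mathsf q$ the upward closure of $\{e(\bar x)\mid(\mathsf q,\bar x)\in T\}$. Put
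\[
\mathcal T=\{(\mathsf q,\bar x)\mid e(\bar x)\in a_0(\mathsf q)\},\qquad\mathcal F=\{(\mathsf q,\bar x)\mid e(\bar x)\in b_0(\mathsf q)\}.
\]
Then $T\subseteq\mathcal T$ means $e(T)\sqsubseteq a_0$, and $F\subseteq\mathcal F$ means $e(F)\sqsubseteq b_0$. We check the conditions of Lemma~\ref{lem:ind} for an interpretation $(T,F)$ with $T\subseteq\mathcal T$. If $F\subseteq\mathcal F$, Lemma~\ref{lem:eval}(3) gives
\[
e(\Psi^+(T,F))\sqsubseteq\Gamma^+(a_0,b_0)=a_0 .
\]
If $F\subseteq\Psi^-(T,F)$, it gives
\[
e(F)\sqsubseteq e(\Psi^-(T,F))\sqsubseteq\Gamma^-(a_0,e(F)),
\]
and hence $e(F)\sqsubseteq G(a_0)=b_0$. Lemma~\ref{lem:ind} now yields the claim.

\emph{Step 2: the pair $(a_0,b_0)$ is consistent.} Define an order-reversing involution on $L$ by $a^\dagger(\mathsf q)=\{\bar w\mid\bar w^*\notin a(\mathsf q)\}$, so that $(a,b)^*=(b^\dagger,a^\dagger)$. We show that $a_0\sqsubseteq b_0^\dagger$. By Lemma~\ref{lem:eval}(2), $\Gamma^-(a,c^\dagger)^\dagger=\Gamma^+(c,a^\dagger)$. An order-reversing involution turns greatest fixpoints into least ones, so
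\[
S(a):=G(a)^\dagger=\mu c.\,\Gamma^+(c,a^\dagger).
\]
The map $S$ is order-reversing. Let $m$ be the least fixpoint of $S\circ S$. Since $S(m)$ is also a fixpoint of $S\circ S$, we have $m\sqsubseteq S(m)$. From $m=S(S(m))$ we get
\[
m=\Gamma^+(m,S(m)^\dagger)=\Gamma^+(m,G(m)),
\]
so $a_0\sqsubseteq m$. Therefore $a_0\sqsubseteq m\sqsubseteq S(m)\sqsubseteq S(a_0)=b_0^\dagger$.

\emph{Step 3: separation.} If $\bar x\in\Tr(k)$, then $e(\bar x)\in h$ by Step~1. If $\bar y\in\Fa(k)$, then $e(\bar y)\in b_0(\pp)$ by Step~1, so $e(\bar y)^*\notin b_0^\dagger(\pp)$. By Step~2, $e(\bar y)^*\notin h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Read an HFL term as a $\HOL$ expression. Inequality and universal quantification are expressed using negation, $\mu X.\varphi$ becomes $\fix(\lambda X.\varphi)$, and $\nu X.\varphi$ becomes $\cofix(\lambda X.\varphi)$. By Lemmas~\ref{lem:closure} and~\ref{lem:fix}, a closed term yields an element definable without predicate quantifiers.

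For each of $R^+$ and $R^-$, we show by induction on the term that related assignments give related values. The cases of variables, application and abstraction hold for any logical relation. Those of the constants, equations, connectives and quantifiers follow from the truth tables. For the fixpoints, let $\Phi\in\sem{\pi\to\pi}$ and $\phi\in H_{\pi\to\pi}$.

Suppose that $\Phi\Rp\phi$. The set $\{a\mid\fix\,\Phi\Rp a\}$ is closed under arbitrary joins, since these are computed pointwise. It is closed under $\phi$, since $\fix\,\Phi$ is a fixpoint of $\Phi$. It therefore contains the least fixpoint $\mu\phi$. Next, let $S$ be the set of tuples that are $R^+$-related to some tuple at which the greatest fixpoint $\nu\phi$ is $1$. Then $v\Rp\nu\phi$ holds exactly when $v$ is true on $S$. The map $\Phi$ preserves this property, because $v\Rp\nu\phi$ implies $\Phi v\Rp\phi(\nu\phi)=\nu\phi$. Lemma~\ref{lem:fix}(3) gives $\cofix\,\Phi\Rp\nu\phi$.

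Suppose that $\Phi\Rm\phi$. The set $\{a\mid\cofix\,\Phi\Rm a\}$ is closed under arbitrary meets and under $\phi$, so it contains $\nu\phi$. Let $S$ be the set of tuples that are $R^-$-related to some tuple at which $\mu\phi$ is $0$. Then $v\Rm\mu\phi$ holds exactly when $v$ is false on $S$, and $\Phi$ preserves this property. Lemma~\ref{lem:fix}(2) gives $\fix\,\Phi\Rm\mu\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convert}]
We prove by induction on $\pi$ that every $x\in\sem{\pi}$ satisfies
\begin{equation}\label{eq:D}
D_\pi x\Rp e(x)^+\qquad\text{and}\qquad D_\pi x\Rm(e(x)^*)^+ .
\end{equation}
Replacing $x$ by $\nt x$ exchanges the two components of $e(x)$, and also those of $e(x)^*$. Hence \eqref{eq:D}, for the types of the entries of a tuple, gives the lemma for that tuple.

Let $\pi=\rho_1\to\cdots\to\rho_n\to o$, and let $\rho$ be a predicate type among the $\rho_i$. By the induction hypothesis, the lemma holds for all tuples $\bar y$ for $\rho$. Let $A,B\in\sem{\rho}$, $P,N\in\sem{\rho^\sharp}$ and $w\in Q_\rho$. We establish two properties of $\mix$.

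\medskip\noindent
\emph{(i) If $P\Rp w^+$, $N\Rp w^-$ and $e(A)\sqsubseteq w$, then $A\preceq\mix(A,B,P,N)$.}

If $A\bar y=\true$, then $e(\bar y)\in w^+$. Since $\bar y^\sharp\Rp e(\bar y)$, we get $P\bar y^\sharp=\true$, so the first disjunct of $\mix$ is true. If $A\bar y=\false$, then $e(\bar y)\in w^-$, so $N\bar y^\sharp=\true$ and both disjuncts are false.

\medskip\noindent
\emph{(ii) If $P\Rm w^+$, $N\Rm w^-$ and $w\sqsubseteq e(B)^*$, then $B\preceq\mix(A,B,P,N)$.}

If $B\bar y=\true$, then $e(\bar y)^*\notin(e(B)^*)^-$, and so $e(\bar y)^*\notin w^-$. Since $\bar y^\sharp\Rm e(\bar y)^*$, we get $N\bar y^\sharp=\false$, so the second disjunct is true. If $B\bar y=\false$, then $e(\bar y)^*\notin(e(B)^*)^+$, and so $e(\bar y)^*\notin w^+$. Hence $P\bar y^\sharp=\false$ and both disjuncts are false.

\medskip
For the first part of \eqref{eq:D}, let $\bar V\Rp\bar w$ with $\bar w\in e(x)^+$. There is $\bar a\in\Tr(x)$ with $e(\bar a)\sqsubseteq\bar w$. At an individual position, $Z_i=w_i=a_i$. At each predicate position choose $A_i=a_i$. By (i), $\bar a\preceq\bar Z$ for every choice of $\bar B$. Hence $x\bar Z$ is true for every $\bar B$, and $D_\pi x\,\bar V=\true$.

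For the second part, let $\bar V\Rm\bar w$ with $\bar w\notin(e(x)^*)^+$. Then $\bar w^*\in e(x)^-$, so there is $\bar b\in\Fa(x)$ with $\bar w\sqsubseteq e(\bar b)^*$. At an individual position, $Z_i=w_i=b_i$. Given any $\bar A$, choose $B_i=b_i$ at each predicate position. By (ii), $\bar b\preceq\bar Z$, so $x\bar Z$ is false. The universal quantification is thus false for every $\bar A$, and $D_\pi x\,\bar V=\false$.
\end{proof}

\section{Proofs of Section~\ref{sec:fail}}\label{app:fail}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
Fix a defining term. Fix also a finite fragment of ZFC that suffices to construct its semantics, and to prove that its fixpoints are reached by transfinite iteration. Let $W$ be a transitive model of this fragment that contains the given set arguments. We claim that $W$ computes the correct truth value.

Let $\lhd$ be the logical relation between the domains $H^W_\rho$ of $W$ and the true domains $H_\rho$ that is equality at $\iota$ and $\sqsubseteq$ at $o$. By induction on subterms, related assignments give related values. Only the fixpoints require an argument, so let $\phi'\lhd\phi$.

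The set $\{a\in H^W_\pi\mid a\lhd\mu\phi\}$ is closed under $\phi'$. It is also closed under joins formed in $W$, which are pointwise. The ordinals of $W$ are well-ordered, so this set contains every iterate of $\phi'$ from the bottom element, and hence the least fixpoint computed in $W$. Now let $a$ be the greatest fixpoint computed in $W$. The set $\{b\in H_\pi\mid a\lhd b\}$ is closed under $\phi$ and under arbitrary meets, so it contains $\nu\phi$.

Each number or set argument is related to itself, so the value $1$ in $W$ implies the value $1$. The same argument with the order at $o$ reversed, and with the roles of $\mu$ and $\nu$ exchanged, deals with the value $0$. This proves the claim.

By reflection, the L\"owenheim--Skolem theorem and the Mostowski collapse, the arguments belong to some countable such $W$. The relation therefore holds if and only if it holds in some countable well-founded model of the fragment containing the arguments, and also if and only if it holds in all of them. For a structure coded on $\Nat$, well-foundedness is $\Pi^1_1$ and the other conditions are arithmetical. The two descriptions are thus $\Sigma^1_2$ and $\Pi^1_2$.
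\end{proof}

The next proof and that of Proposition~\ref{prop:sharp} use a translation of arithmetic into HFL. The graphs of addition and multiplication are least fixpoints. Their complements are expressed by saying that the operation has a different value. Hence every arithmetical formula in negation normal form becomes an HFL term, once $n\in X$ is replaced by $X^+n$ and $n\notin X$ by $X^-n$. Finite sequences are coded by numbers.

\begin{proof}[Proof of Lemma~\ref{lem:pi}]
Write $\alpha$ in the normal form $\forall\gamma\in\Nat^\Nat\,\exists l\,\psi(\gamma{\restriction}l)$, with $\psi$ arithmetical in the arguments. It holds exactly when the empty sequence belongs to
\[
\mu V.\,\lambda r.\ \psi(r)\vee\forall n\,\exists r'\,(r'=r^\frown n\wedge V\,r').
\]
The translation gives an HFL-definable $h$ such that, for two-valued $\bar x$, $\alpha(\bar x)$ holds if and only if $e(\bar x)\in h$. For such tuples $e(\bar x)=e(\bar x)^*$. By Theorem~\ref{thm:sep}, some $s$ definable without predicate quantifiers agrees with $\alpha$ on them.

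Let $t\,\bar x$ be the conjunction of the expressions $\forall n\,(X\,n\vee\nt(X\,n))$ over the predicate entries $X$ of $\bar x$. It is true if these entries are two-valued, and undefined otherwise. Take $\widehat\alpha=(t\wedge s)\vee\nt t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insep}]
Let $\mathcal X$ be $\Nat$ or $2^\Nat$. We use two classical facts \citep[Chapters~3 and~4]{Mosch}. First, there is a $\Sigma^1_2$ set $G\subseteq\mathcal X\times\mathcal X$ whose sections $G_x$ include all $\Sigma^1_2$ subsets of $\mathcal X$, with arbitrary set parameters allowed when $\mathcal X=2^\Nat$. Second, any two $\Sigma^1_2$ sets contain disjoint $\Sigma^1_2$ subsets with the same union (reduction).

Let $x\mapsto(x_0,x_1)$ be a recursive bijection from $\mathcal X$ to $\mathcal X\times\mathcal X$. Reduce $\{x\mid x\in G_{x_0}\}$ and $\{x\mid x\in G_{x_1}\}$ to $\mathcal A$ and $\mathcal B$. Suppose that a set $\mathcal S$ of the stated complexity contains $\mathcal A$ and is disjoint from $\mathcal B$. Choose $x$ with $G_{x_0}=\mathcal X\setminus\mathcal S$ and $G_{x_1}=\mathcal S$. If $x\in\mathcal S$, then $x\in\mathcal B$. If $x\notin\mathcal S$, then $x\in\mathcal A$. Both cases are contradictory.
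\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Statements (1) and (2) are equivalent by \eqref{eq:inter}. Statement (3) implies (1) by Proposition~\ref{prop:exist} and Theorem~\ref{thm:glue}. It remains to refute (2) when $\iota$ occurs in $\pi$.

Consider first $\iota\to o$. Take $\mathcal A,\mathcal B\subseteq\Nat$ from Lemma~\ref{lem:insep}, and write them as projections of $\Pi^1_1$ relations $\alpha(n,X)$ and $\beta(n,Y)$. Let
\[
f=\lambda n.\,\exists X\,(\widehat\alpha\,n\,X),\qquad g=\lambda n.\,\nt\exists Y\,(\widehat\beta\,n\,Y).
\]
Then $f$ is true on $\mathcal A$ and undefined elsewhere, while $g$ is false on $\mathcal B$ and undefined elsewhere. They are compatible and definable. By Lemmas~\ref{lem:upper} and~\ref{lem:delta}, a definable common upper bound would give a $\Delta^1_2$ set containing $\mathcal A$ and disjoint from $\mathcal B$. So there is none.

Say that $\sigma$ is a \emph{retract} of $\pi$ if there are definable $i\in\sem{\sigma\to\pi}$ and $r\in\sem{\pi\to\sigma}$ such that $r\circ i$ is the identity. This relation is transitive, and it has the following properties.
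\begin{enumerate}
\item[(a)] The type $\rho_j\to o$ is a retract of $\rho_1\to\cdots\to\rho_n\to o$. Here $i$ ignores the other arguments, and $r$ fills them with zero or with constantly false predicates.
\item[(b)] If $\sigma$ is a retract of $\pi$ via $i$ and $r$, then $\sigma\to o$ is a retract of $\pi\to o$ via $\Phi\mapsto\Phi\circ r$ and $\Phi\mapsto\Phi\circ i$.
\item[(c)] The type $\iota\to o$ is a retract of $(\iota\to o)\to o$, via $i\,x=\lambda X.\,\exists n\,(X\,n\wedge x\,n)$ and $r\,\Phi=\lambda n.\,\Phi(\lambda m.\,m\approx n)$.
\end{enumerate}
By induction, $\iota\to o$ is a retract of every $\pi=\rho_1\to\cdots\to\rho_n\to o$ in which $\iota$ occurs. If some $\rho_j$ is $\iota$, use (a). Otherwise $\iota\to o$ is a retract of some $\rho_j$ by the induction hypothesis, and we use (c), (b) and (a) in turn.

For such a retraction, $i\,f$ and $i\,g$ are definable, and both lie below $i(f\sqcup g)$. If their merge $k$ were definable, $r\,k$ would be a definable common upper bound of $f$ and $g$, which is impossible.
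\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Since $\nt(f\bowtie g)=(\nt g)\bowtie(\nt f)$, we may assume that $\Tr(f)$ is $\Sigma^1_1$. By Proposition~\ref{prop:exist}, applied to $f\bowtie g$, the set $e(f)^+$ separates $\Tr(f)$ from $\Fa(g)$. By Theorem~\ref{thm:glue} it suffices to define this set in HFL.

Write a tuple for $\pi$ as $(\bar n,x)$. Here $\bar n$ lists its individual entries, and $x:\Nat\to\sem{o}$ lists the values of its predicate entries in a fixed effective order, padded by $\und$ if necessary. Write a four-valued tuple as $(\bar n,w)$ in the same way. There is a recursive relation $\psi$ such that
\[
(\bar n,x)\in\Tr(f)\iff\exists\gamma\in\Nat^\Nat\,\forall l\ \psi(\bar n,x{\restriction}l,\gamma{\restriction}l).
\]
Let $r$ code a pair $(x',\gamma')$ of finite sequences of the same length $l$. Call $r$ \emph{good} if $\psi(\bar n,x',\gamma')$ holds and, for every $j<l$,
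\[
x'(j)=\true\text{ implies }j\in w^+,\qquad x'(j)=\false\text{ implies }j\in w^-.
\]
Goodness is arithmetical, and $w^+$ and $w^-$ occur in it only positively. It is therefore expressed by an HFL term, for all $w$, whether consistent or not. Now $(\bar n,w)\in e(f)^+$ holds exactly when there is a pair of infinite sequences all of whose initial segments are good. This says that the empty pair belongs to
\[
\nu V.\,\lambda r.\ \text{$r$ is good}\ \wedge\ \exists r'\,(\text{$r'$ extends $r$ by one place}\wedge V\,r'),
\]
which gives the required definition.

For the last assertion, take $f$ as in the proof of Theorem~\ref{thm:two}, and let $g'\,Z\,X\,Y=\nt(\widehat\beta\,Z\,Y)$. Being two-valued is an arithmetical condition, so $\Tr(f)$ and $\Fa(g')$ are disjoint $\Pi^1_1$ sets. That proof used only that the alleged upper bound is true on $\Tr(f)$ and false on $\Fa(g')$. Hence $f\bowtie g'$ is not definable.
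\end{proof}

\end{document}
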